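# A Random Energy Law for Quantum Neural Network Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wishart process theory of quantum neural networks (QNNs) calls a local minimum poor when its loss is far from the global minimum, but does not locate the global minimum of an underparameterized network. We locate it. Consider $p$ Haar-conjugated gates on $\mathbb C^N$, generated by projectors of rank $k$, and let $\lambda=pk/N$. We prove that when $\lambda\to\infty$, for every input state and every observable, the range of the loss agrees to leading order with the range of $\lambda^{p/2}$ independent initializations. This gives closed formulas for the optimal loss, and the same method shows that $O(2^n/n)$ angles approximate every $n$-qubit state. The parameter $\lambda$ also decides whether poor local minima exist. For pure inputs and observables of large stable rank, every local minimum is asymptotically global if $\lambda\to0$. If $\lambda\to\infty$, local minima occur at each intermediate depth with high probability, and we count them.

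## 1 Introduction

### 1.1 Motivation

A central explanation for the difficulty of training QNNs is that their local minima are poor. Anschuetz (2022) and Anschuetz & Kiani (2022) developed it through Wishart random fields. Anschuetz (2025) extended the theory to algebraically constrained networks and proposed a criterion for trainability. For complex Hermitian observables $O\succeq0$, the criterion declares poor local minima absent when the number of parameters $p$ is at least $2r$, where

$$r=\frac{\operatorname{Tr}(O)^2}{\operatorname{Tr}(O^2)}$$

is the number of *degrees of freedom*. For $p<2r$, that work places the local minima near the mean eigenvalue of $O$.

To judge those minima one must know the best loss $\ell^*$ that the network can express. An underparameterized network need not come close to the smallest eigenvalue of $O$. If $\ell^*$ is also near the mean eigenvalue, a better optimizer will not help. If it is near the bottom of the spectrum, optimization is the obstacle. We therefore ask: *where is the global minimum of an underparameterized QNN, and do the degrees of freedom determine it?*

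One feature of Anschuetz (2025) suggests where to look. Its derivative formulas assume generators of rank one, while a Pauli rotation is generated by a projector of rank $N/2$. The rank does not appear in the trainability criterion. We show that it controls the answer.

### 1.2 Contributions

For generators of rank $k$, define the *load* and the *entropy* of the network by

$$\lambda=\frac{pk}{N},\qquad S=\frac p2\log\lambda. \tag{1}$$

Our main result is that, at large load, optimizing all parameters is as good as taking the best of $e^S$ independent initializations. This is the behavior of the random energy model (Derrida, 1981). It holds with no assumption on the input, the observable, or the relation between $p$ and $r$. We also determine the quality of local minima at small and large load. Table 1 collects the consequences.

| Regime | Global minimum | Local minima |
|---|---|---|
| $\lambda\to0$, $1\ll p=O(R)$ | $\ell(0)-c_k\sigma p/N$ | all asymptotically global |
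| $\lambda\to\infty$, $S=o(R)$ | $\bar o-\sigma\sqrt{p\log\lambda/N}$ | $e^{(1-x^2)S}$ at a fraction $x$ of the optimal depth |
| $\lambda\to\infty$, concentrated spectrum | $\bar o\,\lambda^{-\gamma}$ | $y^Ne^S$ at loss $y\bar o$, if $p=o(N)$ |
| $\lambda\to\infty$, projector, fixed $\gamma<1$ | $\bar o\,\lambda^{-\gamma/(1-\gamma)}$ | not treated |

**Table 1: Leading-order results for pure inputs.** Here $\gamma=p/2r$ and $c_k\asymp\sqrt k$. The mean eigenvalue $\bar o$, spectral standard deviation $\sigma$ and stable rank $R$ are defined in Sec. 2. Error terms are given in Appendix C.

The closest earlier results are the Kac–Rice calculations in the three works above, recently evaluated numerically by Michálek et al. (2026). The expected count in Anschuetz (2022, Theorem 3) already contains a factor $p^{p/2}$. These calculations give expectations for limiting fields, so they do not show that a typical circuit attains a given loss or has a local minimum there. Our results hold with high probability for the circuit itself. In other models, Nemkov et al. (2024) construct approximate local minima, Larocca et al. (2023) relate overparameterization to the dimension of a Lie algebra, and Funcke et al. (2021) study the approximation error of a given circuit.

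## 2 Preliminaries

### 2.1 Quantum Neural Networks

Let $1\le k\le N/2$ and $\kappa=k/N$. Let $\Pi_1,\dots,\Pi_p$ be uniformly random orthogonal projectors of rank $k$ on $\mathbb C^N$, and let $h$ be Haar random, all independent. For $\theta\in\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, set

$$V(\theta)=e^{i\theta_p\Pi_p}\cdots e^{i\theta_1\Pi_1},\qquad U(\theta)=hV(\theta).$$

Given a density matrix $\rho$ and a Hermitian $O$, neither a multiple of the identity, the loss is

$$\ell(\theta)=F(U(\theta)),\qquad F(g)=\operatorname{Tr}(\rho g^\dagger Og),\qquad \ell^*=\min_\theta\ell(\theta).$$

For $k=1$ this is the Haar-random network of Anschuetz (2025) for the Jordan algebra $\mathcal H^N(\mathbb C)$. For $k=N/2$ it is a sequence of Pauli rotations separated by fixed Haar-random layers. If there are several complex simple components and each gate acts on only one, the minima of the components add.

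### 2.2 The Loss at Initialization

Let $\bar o$ and $\sigma$ be the mean and standard deviation of the eigenvalues of $O$. Put

$$\omega=\|O-\bar o\|,\qquad R=N\sigma^2/\omega^2\le N.$$

We call $O$ *concentrated* if its smallest eigenvalue is $0$, $\omega=O(\bar o)$ and $\sigma=o(\bar o)$. An example is a sum of $n$ distinct Pauli operators on $n$ qubits with ground energy $-\Theta(n)$, shifted to have ground energy $0$. It has $R\ge N/n$.

The *depth* of a point $\theta$ is $\bar o-\ell(\theta)$. At any fixed point it is distributed as $X=\bar o-F(h)$. Define the quantiles $d(s)$ and $d_+(s)$ by

$$\mathbb P[X\ge d(s)]=\mathbb P[-X\ge d_+(s)]=e^{-s}.$$

They depend only on the spectra of $\rho$ and $O$.

## 3 Optimal Losses Follow a Random Energy Law

We state the results informally here and formally in Appendix B.

**Theorem 1 (Range of the loss, informal).** *As $\lambda\to\infty$, for every $\rho$ and $O$, the range of $\ell$ is the interval*

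$$[\,\bar o-d(S),\ \bar o+d_+(S)\,],$$

*up to a vanishing fraction of its length.*

That the network attains these values follows from a statement with no reference to the loss.

**Theorem 2 (Reachability, informal).** *As $\lambda\to\infty$, the network meets any given closed set of unitaries (modulo phase) of Haar measure at least $e^{-(1-\epsilon)S}$, with high probability.*

Theorem 2 applies, for instance, to sublevel sets of any continuous empirical risk on any data set. To prove it, we show that averaging over one random gate smooths functions at least as much as heat flow does in a random time of order $\kappa$. This comparison holds in every representation of the group, and comes from the log-concavity of Schur polynomials (Huh et al., 2022). Gaussian isoperimetry then measures how much each gate enlarges a set. For the converse, we round the angles to a grid of spacing about $\lambda^{-1/2}$. The proofs are in Appendix D.

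## 4 Consequences for Landscape Theory

### 4.1 The Global Minimum

**Corollary 3 (Optimal loss, informal).** *For pure inputs and $\lambda\to\infty$, the global minimum is as given in the last three rows of Table 1.*

Take the $n$-qubit Hamiltonian of Sec. 2.2 and $p=c\,2^n/n$ Pauli rotations. Then $\ell^*/\bar o\to2^{-c/2}$, although $\gamma\to0$. Thus the network expresses states of nearly minimal energy long before it is overparameterized.

For the infidelity with a target state and $p\sim2\gamma N$ Pauli rotations, the optimum is $N^{-\gamma/(1-\gamma)+o(1)}$. Any fixed fraction of the dimension count therefore gives an error exponentially small in the number of qubits.

### 4.2 Approximate Universality

**Corollary 4 (Universality, informal).** *At fixed accuracy, a single random circuit approximates every state with $O(N/\log N)$ angles, and every unitary with $O(N^2/\log N)$ angles. Both orders are optimal.*

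The saving concerns trained parameters. The fixed layers are not efficient circuits.

### 4.3 Local Minima

**Theorem 5 (Small load, informal).** *Let the input be pure, $\lambda\to0$ and $1\ll p=O(R)$. Then every local minimum achieves a $1-o(1)$ fraction of the best possible improvement over the initial loss.*

**Theorem 6 (Large load, informal).** *In the second and third regimes of Table 1, with $p=o(N)$, the number of well-separated local minima of depth about $d(s)$ is $e^{S-s+o(S)}$ with high probability.*

Return to the example with $p=c\,2^n/n$. With Pauli rotations, the landscape has local minima at each fixed loss level between $2^{-c/2}\bar o$ and $\bar o$. With rank-one gates, the values of $p$ and $r$ are unchanged, but $\lambda\to0$. All local minima then lie near $\bar o$, as Anschuetz (2025) predicts, and all are asymptotically optimal.

## 5 Conclusion

The degrees of freedom determine neither the optimal loss nor the existence of poor local minima. In the regimes treated here, an underparameterized network of small load has a benign landscape and little expressive power. One of large load expresses much better solutions and has many traps above them. A structural criterion for trainability must therefore involve the generators as well as the algebra and the observable.

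### Reproducibility Statement

Appendix A gives conventions and quoted results. Appendix B states the main results, Appendix C proves the claims of Sec. 4, and Appendix D proves the main results. Appendix E lists the cases left open, and Appendix F proves auxiliary lemmas.

## A Preliminaries for the Formal Statements

### A.1 Conventions

Limits are taken along a sequence of networks, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Constants $c,C>0$ depend only on constants fixed in the hypotheses. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The flat Euclidean distance on $\mathbb T^p$ is $|\theta-\theta'|$. We write

$$w(s)=\sigma\sqrt{s/N}+\omega s/N.$$

Two properties of the model are used throughout.

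- *Stationarity.* We can write $U(\theta)=f_pe^{i\theta_p\Pi}f_{p-1}\cdots e^{i\theta_1\Pi}f_0$ with a fixed $\Pi$ and independent Haar $f_j$. Hence the law of $U(\cdot)$ is invariant under translations of $\mathbb T^p$.
- *Sinusoidal coordinates.* As a function of one angle, $\ell$ has the form $a+b\cos(\theta_j-\phi)$.

### A.2 Quoted Results

Let $G=\mathrm{PU}(N)$, with Haar probability measure $\mu$. Let $\Phi$ be the standard normal distribution function.

**(Q1)** For a Schur polynomial $s_\nu$, the coefficients of $s_\nu(z,\dots,z,1,\dots,1)$ are log-concave and have no internal zeros. Indeed, $s_\nu$ is denormalized Lorentzian (Huh et al., 2022, Theorem 3). That property survives identification of variables, and in two variables it is the stated condition (Brändén et al., 2023, Lemma 4.8 and Proposition 4.2).

**(Q2)** If the mass function of an integer-valued $W$ is log-concave without internal zeros, then $\max_j\mathbb P[W=j]\le(1+\operatorname{Var}W)^{-1/2}$ (Aravinda, 2022, Theorem 1.4).

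**(Q3)** Let $\{B_a\}$ be a Frobenius-orthonormal basis of the traceless Hermitian matrices. Put

$$\partial_af(g)=\tfrac{d}{dt}f(ge^{itB_a})\big|_{t=0},\qquad L=-\tfrac2N\sum_a\partial_a^2,\qquad P_t=e^{-tL}.$$

The Frobenius metric has Ricci curvature $N/2$ (Meckes, 2019, Ch. 5), so $L$ is the Laplacian of a metric with Ricci curvature $1$. In that metric, the $\delta$-neighborhood $A_\delta$ of a set $A$ satisfies $\Phi^{-1}(\mu(A_\delta))\ge\Phi^{-1}(\mu(A))+\delta$ (Bakry & Ledoux, 1996). For $0\le f\le1$, the function $\Phi^{-1}\circ P_tf$ is $(e^{2t}-1)^{-1/2}$-Lipschitz (Bakry et al., 2015, Corollary 2.2).

**(Q4)** If $O$ has simple spectrum, the eigenvalues of the leading principal submatrices of $h^\dagger Oh$ are jointly uniform on a convex polytope, the Gelfand–Tsetlin polytope (Baryshnikov, 2001).

**(Q5)** Consider pure states in trace distance, or $G$ in operator norm modulo phase. Let $M=2N-2$ or $N^2-1$ be the dimension. For $\epsilon<1$, a ball of radius $\epsilon$ has measure between $(c\epsilon)^M$ and $(C\epsilon)^M$, with absolute constants. For states the measure is exactly $\epsilon^M$. For $G$, see Szarek (1998).

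## B Formal Statement of the Main Results

**Theorem 7 (Range of the loss).** *Let $\lambda\to\infty$ and $D=d(S)+d_+(S)$. For arbitrary $\rho$ and $O$,*

$$\min\ell=\bar o-d(S)+o(D),\qquad \max\ell=\bar o+d_+(S)+o(D).$$

Let $H_j=\{e^{i\theta\Pi_j}\}\subset G$, and extend the sequence of independent gates beyond $p$. For a closed $E\subset G$, put $E_j=EH_1\cdots H_j$. The network meets $E$ exactly when $h\in E_p$.

**Theorem 8 (Reachability).** *Let $\lambda\to\infty$ and fix $\epsilon\in(0,1)$. For deterministic closed sets with $\mu(E)\ge e^{-(1-\epsilon)S}$, w.h.p.*

$$\mu(E_p)\ge1-e^{-p},\qquad \mu(E_{2p})>1-e^{-(1-\epsilon)S}.$$

The proofs rest on two lemmas. Let $Q_j$ be the orthogonal projection on $L^2(G)$ that averages over the cosets $gH_j$, and let $T=\mathbb EQ_j$.

**Lemma 9 (Comparison with heat flow).** *The operator $T$ commutes with every $Q_j$. For every $n\ge1$,*

$$0\preceq T^n\preceq(1+\kappa L/4)^{-n/2}=\mathbb E\,P_{\kappa\chi_n^2/8},$$

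*where $\chi^2_n$ is a chi-squared variable with $n$ degrees of freedom.*

**Lemma 10 (Rounding).** *For $m\ge4$, let $\Gamma_m\subset\mathbb T^p$ be the grid of spacing $2\pi/m$. There is a random variable $\mathcal E_m\ge0$ such that every $\theta$ has a point $\theta'\in\Gamma_m$ with*

$$\|\theta-\theta'\|_\infty\le2\pi/m,\qquad \ell(\theta')\le\ell(\theta)+\mathcal E_m.$$

*With $q_j=p\log(2^jm)$, it satisfies*

$$\mathbb E\,\mathcal E_m\le\frac C{m^2}\sum_{j\ge1}4^{-j}\Big(1+\lambda+\frac{q_j}N\Big)\|X\|_{q_j}. \tag{2}$$

## C Formal Statements and Proofs of the Consequences

Throughout this appendix $\rho=|\psi\rangle\langle\psi|$ is pure.

### C.1 The Global Minimum

**Corollary 11 (Optimal loss).** *Let $\lambda\to\infty$.*

*(a) If $S=o(R)$, then $\bar o-\ell^*=(1+o(1))\,\sigma\sqrt{p\log\lambda/N}$.*

*(b) If $O$ is concentrated, then $\ell^*/\bar o=\lambda^{-p/2r}+o(1)$.*

*(c) If $O$ is a projector of rank $r<N$ and $p/2r\to\gamma\in(0,1)$, then $\ell^*/\bar o=\lambda^{-\gamma/(1-\gamma)+o(1)}$.*

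*Proof.* In (a), Lemma 18(a) applied to $\pm O$ gives $d(S)\sim d_+(S)\sim\sigma\sqrt{2S/N}$. In (b), Lemma 18(b) and monotonicity give $1-d(S)/\bar o=e^{-S/N}+o(1)$. Also $D\le2\omega=O(\bar o)$ and $r\sim N$. Both parts follow from Theorem 7.

For (c), let $x=\lambda^{-a}$ with $a>0$ fixed, and let $E=\{F\le x\bar o\}$. Here $\bar o=r/N$ and $F(h)\sim\mathrm{Beta}(r,N-r)$. Thus $\mu(E)=\mathbb P[\mathrm{Bin}(N-1,xr/N)\ge r]$. Keeping only the term with $r$ successes for the lower bound, and using a union bound for the upper, we get for $x\le1/2$

$$(x/2e)^r\le\mu(E)\le(ex)^r. \tag{3}$$

*The set $E$ is missed if $a>\gamma/(1-\gamma)$.* Take $m=\lceil\sqrt{\lambda/x}\,\log^2\lambda\rceil$. Then $q_j/N\le Cj\lambda\log\lambda$, and Lemma 17(a) gives

$$\|X\|_{q_j}\le C(r+q_j)/N\le Cj\,\bar o\log\lambda.$$

So $\mathcal E_m=o(x\bar o)$ by (2). By (3), the expected number of grid points with loss at most $2x\bar o$ is at most

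$$m^p(2ex)^r=\lambda^{r(\gamma(1+a)-a+o(1))}\to0.$$

*The set $E$ is met if $a<\gamma/(1-\gamma)$.* We first bound $P_t1_E$. The identities $\sum_a\partial_a^2F=2r-2NF$ and $\sum_a(\partial_aF)^2=2F(1-F)$ show that, on functions of $y=NF$,

$$-L=4\big[(r-y)\partial_y+y(1-y/N)\partial_y^2\big].$$

Put $\beta_t=1+(1-e^{-4t})/x$ and $u_t=\beta_t^{-r}\exp(-e^{-4t}y/(x\beta_t))$. Differentiation gives

$$\partial_tu_t=4[(r-y)\partial_y+y\partial_y^2]u_t\ge-Lu_t.$$

By the maximum principle, $P_tu_0\le u_t\le\beta_t^{-r}$. Since $1_E\le e^ru_0$, for any $0\le b\le r$ we obtain

$$P_t1_E\le\min\Big\{1,\Big(\frac{Cx}{\min(t,1)}\Big)^r\Big\}\le(Cx)^r+(Cx/t)^b. \tag{4}$$

Fix $\gamma'<\gamma$ with $a<\gamma'/(1-\gamma')$. Let $b=\lfloor\gamma'r\rfloor$ and $n=2b+2$. The function $f=Q_n\cdots Q_11_E$ is supported on $E_n$ and has mean $\mu(E)$. By Lemma 9, $\mathbb E\langle f,f\rangle=\langle1_E,T^n1_E\rangle$. Moreover,

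$$\mathbb E(\kappa\chi_n^2/8)^{-b}=(4/\kappa)^b/b!\le(C/\lambda)^b.$$

Cauchy–Schwarz, Lemma 9, (3) and (4) now give

$$\mathbb E\frac1{\mu(E_n)}\le\frac{\langle1_E,T^n1_E\rangle}{\mu(E)^2}\le C^r\big(1+\lambda^{a(r-b)-b}\big)\le2C^r.$$

So $\mu(E_n)\ge e^{-Cr}$ w.h.p. The remaining $p-n\ge cp$ gates are independent of $E_n$ and have entropy of order $r\log\lambda$. Theorem 8, applied to these gates and the set $E_n$, finishes the proof. ∎

### C.2 Approximate Universality

**Corollary 12 (Universality).** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Fix $\epsilon<\epsilon_0$, let $N\to\infty$ with $k=N/2$, and take either space in (Q5). With $CM\log(1/\epsilon)/\log N$ gates, the set of states $U(\theta)\psi$, respectively of unitaries $U(\theta)$, is $\epsilon$-dense w.h.p. With $cM\log(1/\epsilon)/\log N$ gates, this fails for every choice of $h$ and the $\Pi_j$.*

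*Proof.* Write the number of gates as $2p$. Let $E$ consist of those $g$ for which $g^\dagger\psi$ is within $\epsilon/2$ of $\psi$, respectively $g^\dagger$ is within $\epsilon/2$ of the identity. Then $\mu(E_{2p})$ is the measure of the $\epsilon/2$-neighborhood of the range of the network.

For $C$ large, (Q5) gives $\mu(E)\ge e^{-S/2}$. By Theorem 8, $\mu(E_{2p})>1-\mu(E)$ w.h.p. The neighborhood therefore meets every ball of radius $\epsilon/2$.

The converse is the usual counting argument (Knill, 1995). Since $\|U(\theta)-U(\theta')\|\le\sum_j|\theta_j-\theta_j'|$, the range of $p$ gates has an $\epsilon$-net of size $(4p/\epsilon)^p$. Density forces $(4p/\epsilon)^p(C\epsilon)^M\ge1$. ∎

### C.3 Local Minima at Small Load

**Theorem 13 (Small load).** *Let $\lambda\to0$, $p\to\infty$ and $p=O(R)$. Uniformly over all local minima $\theta$,*

$$\ell(0)-\ell(\theta)=(1+o(1))\,c_k\frac{\sigma p}N,\qquad c_k=\sqrt\pi\,\frac{\Gamma(k+\frac12)}{\Gamma(k)}.$$

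*Proof.* **Step 1: the gates nearly decouple.** Write $\Pi_j=J_jJ_j^\dagger$ with independent Haar isometries $J_j$, and let $J=[J_1,\dots,J_p]$. By Lemma 17(c), $\|J\|=O(1)$. Let $Y$ be the strictly lower block-triangular part of $J^\dagger J$. We claim that $\|Y\|=o(1)$.

Decompose the triangle dyadically. At level $i$ it is a direct sum of blocks $J_I^\dagger J_{I'}$, where $I,I'$ are disjoint intervals of at most $2^{1-i}p$ indices. For fixed unit vectors $u,v$, independence and unitary invariance give

$$|\langle J_Iu,J_{I'}v\rangle|\le t\|J\|^2$$

except with probability $e^{-(N-1)t^2}$. Take a union bound over $1/4$-nets and over all of the at most $2N$ blocks. W.h.p., level $i$ has norm at most $C\|J\|^2\sqrt{2^{-i}\lambda+\log N/N}$ for every $i$. Summing the $O(\log N)$ levels proves the claim.

For $z\in\mathbb C^p$ with all $|z_j|\le3$, define

$$\psi(z)=\prod_{j=p}^1\big(1+(z_j-1)\Pi_j\big)\psi,\qquad \psi_1(z)=\sum_j(z_j-1)\Pi_j\psi.$$

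Let $Z=\operatorname{diag}((z_j-1)I_k)$, and let $a_j$ be $J_j^\dagger$ applied to the vector entering gate $j$. Then $a=J^\dagger\psi+YZa$, so

$$\psi(z)=\psi+JZ(1-YZ)^{-1}J^\dagger\psi.$$

Since $\mathbb E\|J^\dagger\psi\|^2=\lambda$, we have $\|\psi_1(z)\|=O(\sqrt\lambda)$ and $\|\psi(z)-\psi-\psi_1(z)\|=o(\sqrt\lambda)$, uniformly in $z$.

**Step 2: the remainder is uniformly small.** Put $A=h^\dagger Oh-\bar o$ and $\mathcal R(z,z')=\operatorname{Tr}(AB(z,z'))$, where

$$B(z,z')=\psi(z)\psi(\bar z')^\dagger-\psi\psi^\dagger-\psi_1(z)\psi^\dagger-\psi\,\psi_1(\bar z')^\dagger.$$

Step 1 gives $\sup\|B\|_*=o(\sqrt\lambda)$. Condition on the gates. Diagonalizing the Hermitian and anti-Hermitian parts of $B$ gives $\|\mathcal R(z,z')\|_p\le2\|B\|_*\|X\|_p$. Since $p=O(R)$, Lemma 17(a) gives $\|X\|_p\le C\sigma\sqrt{p/N}$.

Let $\mathcal R^*$ be the supremum of $|\mathcal R|$ on the polydisc of radius $2$. The function $\mathcal R$ is affine in each of its $2p$ variables, and the disc of radius $2$ lies in the square with vertices $\pm3,\pm3i$. Hence $\mathcal R^*$ is bounded by a maximum over $16^p$ points. The mean of that maximum is at most $16\sup\|\mathcal R\|_p$. Therefore

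$$\mathcal R^*=o(\sigma p\sqrt k/N). \tag{5}$$

On the unit polydisc, Cauchy's estimate in directions with unimodular coordinates gives

$$\sum_j|\partial_{z_j}\mathcal R|\le\mathcal R^*,\qquad\sum_j|\partial_{z_j'}\mathcal R|\le\mathcal R^*,\qquad\sum_j|\partial_{z_j}\partial_{z_j'}\mathcal R|\le\mathcal R^*. \tag{6}$$

For the last bound, start from $|\sum_{i,j}u_iv_j\partial_{z_i}\partial_{z_j'}\mathcal R|\le\mathcal R^*$. Average over independent uniform phases $u_j$, with $v_j=\epsilon_j\bar u_j$ for suitable fixed phases $\epsilon_j$.

**Step 3: all local minima have nearly the same loss.** With $b_j=2\langle\psi|A\Pi_j|\psi\rangle$,

$$\ell(\theta)=\ell(0)+\sum_j\operatorname{Re}\big(b_j(e^{i\theta_j}-1)\big)+\mathcal R(e^{i\theta},e^{-i\theta}).$$

A local minimum minimizes $\ell$ along each coordinate circle, since the restriction is sinusoidal. Compare $\theta_j$ with the angle minimizing $\operatorname{Re}(b_je^{i\theta_j})$. This gives

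$$0\le|b_j|+\operatorname{Re}(b_je^{i\theta_j})\le2|\partial_{z_j}\mathcal R|+2|\partial_{z_j'}\mathcal R|+4|\partial_{z_j}\partial_{z_j'}\mathcal R|.$$

By (6), every local minimum satisfies

$$\Big|\ell(0)-\ell(\theta)-\sum_j(|b_j|+\operatorname{Re}b_j)\Big|\le9\mathcal R^*. \tag{7}$$

It remains to evaluate the sum. Write $A\psi=-X\psi+\sigma'\phi$ with $\sigma'\ge0$ and a unit vector $\phi\perp\psi$. Here $X=O(\sigma/\sqrt N)$. The variable $\|A\psi\|^2$ has mean $\sigma^2$ and variance at most $\sigma^4/R$, so $\sigma'\sim\sigma$. The term $-X\psi$ changes the sum by $O(\sigma\lambda/\sqrt N)$, which is $o(\sigma p\sqrt k/N)$ because $\kappa\to0$.

Given $h$, the variables $\langle\phi|\Pi_j|\psi\rangle$ are independent and circularly symmetric. Each has modulus distributed as $\sqrt{\beta(1-\beta)\beta'}$, with independent $\beta\sim\mathrm{Beta}(k,N-k)$ and $\beta'\sim\mathrm{Beta}(1,N-2)$. This modulus has mean $(1+o(1))c_k/2N$ and second moment $O(k/N^2)$. By Chebyshev's inequality, the sum in (7) is $(1+o(1))c_k\sigma p/N$. Now apply (5) and $c_k\asymp\sqrt k$. ∎

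### C.4 Local Minima at Large Load

**Theorem 14 (Large load).** *Let $\lambda\to\infty$, and assume one of the following.*

*(a) $S=o(R)$, and $s=x^2S$ for a fixed $x\in(0,1)$.*

*(b) $O$ is concentrated, $p=o(N)$, $s=N\log(1/y)$ for a fixed $y\in(0,1)$, and $\limsup s/S<1$.*

*For some deterministic $\epsilon\to0$, the largest $\kappa^{-1/2}$-separated family of local minima with depth in $[(1-\epsilon)d(s),(1+\epsilon)d(s)]$ has $e^{S-s+o(S)}$ elements w.h.p.*

The proof uses an overlap gap argument (see Gamarnik, 2021) around the minimizer on a subtorus.

*Proof.* Write $d=d(s)$. In both cases $p=o(s)$ and $s\asymp\min(S,N)$. Lemma 18 gives $d\asymp w(s)$ and

$$\mathbb P[X\ge(1+o(1))d]=e^{-s+o(s)}. \tag{8}$$

**Step 1: the grid.** Let $K\to\infty$ so slowly that $p\log K=o(s)$, and take $m=\lceil K\sqrt\lambda\rceil$. Then $q_j\le CjS$ and $q_j/N\le Cj\lambda$. By Lemma 17(a),

$$\|X\|_{q_j}\le\min(\omega,Cj\,w(S))\le Cj\,d.$$

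So $\mathcal E_m=o(d)$, and rounding moves a point by $o(\kappa^{-1/2})$.

A separated family thus rounds to distinct grid points of depth at least $(1-o(1))d$. By (8), the expected number of these is $m^pe^{-s+o(s)}=e^{S-s+o(S)}$. This proves the upper bound.

**Step 2: a subtorus with entropy $s$.** Let $n=\lceil2s/\log\lambda\rceil$. Since $n/p\ge c/\log\lambda$, we have $\frac n2\log(\kappa n)\sim s$. Let $\theta^\circ$ minimize $\ell$ on $\mathbb T^n\times\{0\}$, and let $\Gamma'$ be the set of grid points within $2\kappa^{-1/2}$ of this subtorus. By comparing volumes, a ball of radius $2\kappa^{-1/2}$ contains at most $(CK)^p=e^{o(s)}$ grid points. Hence $|\Gamma'|\le m^ne^{o(s)}=e^{s+o(s)}$.

Put $A=\bar o-O$. For some $\epsilon\to0$, the following hold w.h.p.

- The rounding error satisfies $\mathcal E_m\le\epsilon d$.
- The point $\theta^\circ$ has depth at least $(1-\epsilon)d$, by Theorem 8 and Lemma 16.
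- Every $\theta\in\Gamma'$ has depth at most $(1+\epsilon)d$ and satisfies $\|AU(\theta)\psi\|^2\le2\sigma^2+4\omega^2s/N$. This is a union bound using Lemmas 16 and 17(b).

Call a point *marked* if it satisfies the two bounds in the last item and has depth at least $(1-2\epsilon)d$. A fixed point is marked with probability at most $e^{-s+o(s)}$.

**Step 3: a barrier around each marked point.** Fix $\theta,\theta'$ with $\frac12\le\sqrt\kappa|\theta-\theta'|\le2$. By stationarity, assume $\theta=0$. Write $\xi=h\psi$ and

$$U(\theta')\psi=\alpha\xi+\sqrt{1-|\alpha|^2}\,\zeta.$$

The pair $(\xi,\zeta)$ is a uniform orthonormal pair, independent of $\alpha=\langle\psi|V(\theta')|\psi\rangle$. Condition on a value of $\xi$ for which $\theta$ is marked, and fix a small $\eta>0$. Except with probability $4e^{-cN}+3e^{-\eta s}$,

$$|\alpha|^2\le1-c_0,\qquad|\langle\xi|A|\zeta\rangle|\le\|A\xi\|\sqrt{\tfrac{\eta s}{N-2}},\qquad\langle\zeta|A|\zeta\rangle\le Cw(\eta s).$$

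The first bound is Lemma 20. The second is the tail bound for one coordinate of a uniform unit vector. The third is Lemma 17(a) on $\xi^\perp$, where the compression of $A$ has negative trace.

The last two bounds are both $O(\sqrt\eta\,d)$. For small $\eta$, the depth of $\theta'$ is therefore at most $(1-c_0/2)d$. Since $s=O(N)$, the conditional failure probability is at most $e^{-cs}$.

There are at most $e^{s+o(s)}$ such pairs of grid points with $\theta\in\Gamma'$. Multiplying by the probability that $\theta$ is marked and by $e^{-cs}$, we see that w.h.p. no pair fails.

The rounding of $\theta^\circ$ is marked. Rounding the points of the sphere $|\theta-\theta^\circ|=\kappa^{-1/2}$ shows that they have depth at most $(1-c_0/2+\epsilon)d$. So $\ell$ attains its minimum over the enclosed ball at an interior point. This point is a local minimum. It rounds into $\Gamma'$, so its depth lies between $(1-\epsilon)d$ and $(1+2\epsilon)d$.

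**Step 4: counting.** Take a maximal $3\kappa^{-1/2}$-separated set of points $\varphi\in\mathbb T^{p-n}$. Since $p-n\ge cp$, its size is at least

$$(c\kappa(p-n))^{(p-n)/2}=e^{S-s-o(S)}.$$

By stationarity, each subtorus $\mathbb T^n\times\{\varphi\}$ has such a local minimum within distance $\kappa^{-1/2}$, with the same probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of them do. These minima are $\kappa^{-1/2}$-separated. ∎

## D Proofs of the Main Results

### D.1 Comparison With Heat Flow

*Proof of Lemma 9.* Let $\pi$ be an irreducible representation of $G$. Let $W$ be a uniformly chosen weight, counted with multiplicity, of the circle $\theta\mapsto\pi(e^{i\theta\Pi_1})$. Its law does not depend on $\Pi_1$, and $\mathbb EW=0$ because $G$ is semisimple.

The law of $\Pi_1$ is invariant under conjugation. By Schur's lemma, $T$ acts on the $\pi$-isotypic component of $L^2(G)$ as the scalar $\mathbb P[W=0]$. In particular, it commutes with each $Q_j$. In the same way, the operator

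$$\mathcal Df(g)=-\mathbb E\,\partial_\theta^2f(ge^{i\theta\Pi_1})\big|_{\theta=0}$$

acts on this component as $\mathbb EW^2$. The matrix $\Pi_1-\kappa$ is isotropic among traceless Hermitian matrices and has squared Frobenius norm $N\kappa(1-\kappa)$. Thus

$$\mathcal D=\frac{N\kappa(1-\kappa)}{N^2-1}\cdot\frac N2L\succeq\frac\kappa4L.$$

The character of $\pi$ is a Schur polynomial times a power of the determinant. So, up to a shift, the mass function of $W$ is proportional to the coefficient sequence in (Q1). By (Q2), $\mathbb P[W=0]\le(1+\mathbb EW^2)^{-1/2}$.

All the operators involved are scalar on each component, so we may take $n$th powers. The final identity follows from $\mathbb Ee^{-a\chi_n^2}=(1+2a)^{-n/2}$. ∎

### D.2 Growth of Sets

**Lemma 15 (One gate).** *There is an absolute $c>0$ such that, whenever $\mu(A)=e^{-s}\le1/2$,*

$$\langle1_A,T1_A\rangle\le\varrho(s)\,\mu(A),\qquad\varrho(s)=\frac1{1+c\sqrt{\kappa s}}.$$

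*Proof.* We first derive from (Q3) the version for $G$ of the noise stability inequality of Borell (1985). Write $\mu(A)=\Phi(-y)$ with $y\ge0$, and put $b=(e^t-1)^{-1/2}$. Let $Z$ be standard normal.

By (Q3), $\Phi^{-1}\circ P_{t/2}1_A$ is $b$-Lipschitz. Applying isoperimetry to its sublevel sets shows that $P_{t/2}1_A$ is distributed as $u=\Phi(\varphi(Z))$, with $\varphi$ nondecreasing and $b$-Lipschitz. The variable $v=\Phi(bZ-y\sqrt{1+b^2})$ has the same mean. As a function of $Z$, the difference $v-u$ changes sign at most once, from negative to positive, and $v+u$ is nondecreasing. Hence $\mathbb Eu^2\le\mathbb Ev^2$. That is,

$$\langle1_A,P_t1_A\rangle\le\mathbb P[Z_1\ge y,\ Z_2\ge y]$$

for standard normals with correlation $e^{-t}$.

Put $a=\sqrt{\tanh(t/2)}\le1$. By symmetry, the right side equals

$$2\,\mathbb P[Z_2\ge Z_1\ge y]=\mu(A)\,\mathbb E[\,2\Phi(-aZ)\mid Z\ge y\,].$$

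For $z\ge0$ we have $2\Phi(-z)\le e^{-cz}$. The conditioned $Z$ is at least $y$ and stochastically dominates an unconditioned $|Z|$. So the conditional expectation is at most $e^{-ca\max(y,1)}$. Since $\max(y,1)\ge c\sqrt s$,

$$\langle1_A,P_t1_A\rangle\le\mu(A)\exp\big(-c\sqrt{s\min(t,1)}\big).$$

Lemma 9 with $n=1$ now bounds $\langle1_A,T1_A\rangle/\mu(A)$ by $\mathbb E\exp(-c\sqrt{\kappa s}\min(|Z|,1))$. The variable $\min(|Z|,1)$ stochastically dominates a uniform variable on $[0,1]$. The claim follows from $(1-e^{-z})/z\le(1+z/2)^{-1}$. ∎

*Proof of Theorem 8.* We pass from a spectral bound to growth by Cauchy–Schwarz, as in Gowers (2008). The function $Q_{j+1}1_{E_j}$ is supported on $E_{j+1}$, so

$$\mu(E_j)^2\le\mu(E_{j+1})\langle1_{E_j},Q_{j+1}1_{E_j}\rangle.$$

Also $Q_{j+1}1_{E_j^c}=1$ on $E_{j+1}^c\subset E_j^c$, so

$$\mu(E_{j+1}^c)\le\langle1_{E_j^c},Q_{j+1}1_{E_j^c}\rangle.$$

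Put $s_j=-\log\mu(E_j)$, which is nonincreasing, and $t_j=-\log\mu(E_j^c)$, which is nondecreasing. Let $a\ge\log2$. By Lemma 15, each gate multiplies the conditional mean of $e^{s_j}1\{s_j>a\}$ by at most $\varrho(a)$. The same holds for $e^{-t_j}$ once $t_j\ge a$. Conditionally on the first $j$ gates, Markov's inequality gives

$$\mathbb P[s_{j+n}>a]\le e^{s_j}\varrho(a)^n,\qquad\mathbb P[t_{j+n}\le b]\le e^b\varrho(a)^n\ \text{ if }t_j\ge a. \tag{9}$$

Let $\Lambda=-\log\varrho(p)\sim\frac12\log\lambda$. Take $a=p$ in (9). After $\lfloor(1-\epsilon/2)p\rfloor$ gates, $s_j\le p$ w.h.p.

Next consider the levels $a=2^i\log2\le p$, for $i\ge0$. Concavity of the logarithm gives $-\log\varrho(a)\ge\Lambda\sqrt{a/p}$. With $n_a=\lceil\sqrt{ap/\Lambda}\rceil$, we have $\varrho(a)^{n_a}\le e^{-a\sqrt\Lambda}$. By (9), a block of $n_a$ gates takes $s_j\le2a$ to $s_j\le a$, or $t_j\ge a$ to $t_j\ge2a$, except with probability $e^{2a-a\sqrt\Lambda}$.

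Descend through the levels until $\mu(E_j)\ge1/2$, then ascend until $t_j\ge p$. The total failure probability is $o(1)$, and the number of gates used is

$$2\sum_an_a=O(p/\sqrt\Lambda+\log p)=o(p).$$

This proves the first claim. For the second, apply (9) with $a=n=p$ and $b=(1-\epsilon)S$. ∎

### D.3 Rounding the Angles

Averaging over roundings cancels the first-order error, as in randomized gate synthesis (Campbell, 2017).

*Proof of Lemma 10.* For a set of indices $I$, let $\Delta_I=\sum_{i\in I}\partial_{\theta_i}^2$. We first show that, for $q\ge1$,

$$\|\Delta_I\ell(0)\|_q\le C(1+\lambda+q/N)\|X\|_q. \tag{10}$$

Let $\rho_0=\rho-1/N$ and $\Sigma=\sum_{i\in I}\Pi_i$. Then $\Delta_I\ell(0)=\operatorname{Tr}(\mathcal K(\rho_0)h^\dagger Oh)$, where

$$\mathcal K(B)=2\sum_{i\in I}\Pi_iB\Pi_i-\Sigma B-B\Sigma.$$

The map $B\mapsto\sum_{i\in I}\Pi_iB\Pi_i$ is positive and self-dual. Hence $\mathcal K$ has norm at most $4\|\Sigma\|$ for both the operator norm and the trace norm. The same bound holds for every Ky Fan norm, because

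$$\|B\|_{(j)}=\min_{B=B'+B''}\big(\|B'\|_*+j\|B''\|\big)$$

(Bhatia, 1997, Ch. IV). Conditionally on the gates, Lemma 19 bounds the $L^q$ norm of $\Delta_I\ell(0)$ by $16\|\Sigma\|\,\|X\|_q$. Lemma 17(c) now gives (10).

Fix $j\ge1$ and $\theta\in\Gamma_{2^jm}$, and let $\delta=2\pi/(2^jm)\le\pi/4$. Let $I$ index the coordinates of $\theta$ that are odd multiples of $\delta$. Moving each of them by $\pm\delta$ produces points of $\Gamma_{2^{j-1}m}$. Since the coordinates are sinusoidal, the average of $\ell$ over these points is $e^{t\Delta_I}\ell(\theta)$, where $e^{-t}=\cos\delta$ and $t\le\delta^2$. One of the points therefore has loss at most $\ell(\theta)+e_j(\theta)$, where

$$e_j(\theta)=\Big|\int_0^te^{u\Delta_I}\Delta_I\ell(\theta)\,du\Big|.$$

The operator $e^{u\Delta_I}$ averages translations. Stationarity thus gives $\|e_j(\theta)\|_q\le\delta^2\|\Delta_I\ell(0)\|_q$. The grid has $e^{q_j}$ points, so

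$$\mathbb E\max_\theta e_j(\theta)\le e\max_\theta\|e_j(\theta)\|_{q_j}.$$

Set $\mathcal E_m=\sum_j\max_\theta e_j(\theta)$. It satisfies (2) by (10). Rounding one level at a time proves the claim for points of all the finer grids, with total displacement at most $2\pi/m$ in each coordinate. Continuity of $\ell$ and finiteness of $\Gamma_m$ extend it to every $\theta$. ∎

### D.4 The Range of the Loss

*Proof of Theorem 7.* Fix $\epsilon\in(0,1)$. Theorem 8, applied to $E=\{F\le\bar o-d((1-\epsilon)S)\}$, gives

$$\ell^*\le\bar o-d((1-\epsilon)S)\quad\text{w.h.p.}$$

For the converse, take $m=\lceil\sqrt\lambda\log\lambda\rceil$. The grid has $e^{S+o(S)}$ points, so w.h.p. all of them have depth at most $d((1+\epsilon)S)$. We have $q_j\le CjS$ and $q_j/N\le Cj\lambda\log\lambda$. Lemma 16 gives $\|X\|_{q_j}\le CjD$. By (2), $\mathbb E\,\mathcal E_m\le CD/\log\lambda$. Hence

$$\ell^*\ge\bar o-d((1+\epsilon)S)-o(D).$$

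By Lemma 16, both quantiles are within $(\epsilon+o(1))d(S)$ of $d(S)$. Let $\epsilon\to0$. Replacing $O$ by $-O$ gives the maximum. ∎

## E Open Questions

We have not determined the landscape at constant load, where the transition between Theorems 13 and 14 takes place. Our results on local minima assume pure inputs, and none of our results bounds the running time of an optimizer. The proofs use exactly Haar-distributed gates and the complex Jordan algebra. Extending them to the real and quaternionic algebras would require substitutes for (Q1) and (Q4).

## F Auxiliary Lemmas

**Lemma 16 (Regularity of quantiles).** *For arbitrary $\rho$ and $O$, and $1<s\le s'$,*

$$0\le d(s)\le d(s')\le\frac{s'-1}{s-1}\,d(s).$$

*The same holds for $d_+$. If $S\ge2$ and $q\ge1$, then $\|X\|_q\le C(1+q/S)D$.*

*Proof.* We may take $\rho$ diagonal. The diagonal entries of $h^\dagger Oh$ are differences of traces of leading submatrices. By (Q4), $X$ is an affine image of a uniform point in a convex body, so its law is log-concave. Repeated eigenvalues of $O$ are handled by taking a limit. Since neither $\rho$ nor $O$ is scalar, $X$ is not constant.

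The function $d$ is the inverse of the convex function $-\log\mathbb P[X\ge\cdot\,]$, so it is concave. Grünbaum's inequality $\mathbb P[X\ge\mathbb EX]\ge1/e$ gives $d(1)\ge0$. This proves the first claim.

If $\tau$ is a standard exponential variable, then $X$ is distributed as $d(\tau)$. The positive part of $d(\tau)$ is at most $d(S)\max(1,\tau/(S-1))$. The same argument for $-X$ proves the moment bound. ∎

**Lemma 17 (Domination by Wishart variables).** *Let $\xi$ be a uniform unit vector in $\mathbb C^N$, and let $q\ge1$.*

*(a) If $B$ is traceless and Hermitian with $\|B\|\le N/2$, then $\mathbb Ee^{\langle\xi|B|\xi\rangle}\le e^{\|B\|_F^2/N^2}$. For pure inputs, $\mathbb P[|X|>Cw(s)]\le2e^{-s}$ and $\|X\|_q\le Cw(q)$.*

*(b) $\mathbb P\big[\|(O-\bar o)\xi\|^2>2\sigma^2+4\omega^2s/N\big]\le e^{-2s}$.*

*(c) The $L^q$ norm of $\|\sum_{j\le p}\Pi_j\|$ is at most $C(1+\lambda+q/N)$.*

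*Proof.* A standard complex Gaussian vector is $\xi$ times an independent radius of mean square $N$. Jensen's inequality in the squared radius gives, for Hermitian $B$ with $\|B\|<N$,

$$\mathbb Ee^{\langle\xi|B|\xi\rangle}\le\det(1-B/N)^{-1}.$$

Part (a) follows from $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, together with the Chernoff bound. For (b), take $B=N(O-\bar o)^2/2\omega^2$. The right side is then at most $e^R$, and Markov's inequality applies.

For (c), fix a unit vector $v$. The same inequality gives $\mathbb E\exp(\frac N2\langle v|\Pi_j|v\rangle)\le2^k$. A $1/4$-net of the sphere then yields

$$\mathbb P\Big[\big\|\textstyle\sum_j\Pi_j\big\|\ge2u\Big]\le9^{2N}2^{pk}e^{-Nu/2}.$$

Integrating this tail proves (c). ∎

**Lemma 18 (Tails at initialization).** *Let the input be pure.*

*(a) If $s\to\infty$ and $s=o(R)$, then $\mathbb P[X\ge\sigma\sqrt{2s/N}]=e^{-s+o(s)}$.*

*(b) If $O$ is concentrated and $y\in(0,1)$ is fixed, then $\mathbb P[F(h)\le y\bar o]=y^Ne^{o(N)}$.*

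*Proof.* (a) Let $x_j$ be the eigenvalues of $\bar o-O$, let $\tau_j$ be independent standard exponentials, and put $u=\sigma\sqrt{2s/N}$. Since $X$ is distributed as $\sum x_j\tau_j/\sum\tau_j$, the probability in question is $\mathbb P[Y\ge Nu]$, where $Y=\sum(x_j-u)(\tau_j-1)$.

We have $\sum(x_j-u)^2\sim N\sigma^2$ and $\max|x_j-u|=o(\sigma\sqrt{N/s})$. So for each real $t$,

$$\frac1s\log\mathbb E\exp\Big(\frac{t\sqrt s\,Y}{\sigma\sqrt N}\Big)\to\frac{t^2}2.$$

The Gärtner–Ellis theorem gives the claim.

(b) Here $N\to\infty$, since $\sigma^2\ge\bar o^2/N$. Fix a small $\eta>0$. The squared norm of the component of $h\psi$ orthogonal to a fixed ground state is at most $y'$ with probability $(y')^{N-1}$. The direction of that component is independent of its norm. By Markov's inequality, its energy is at most $(1+\eta)\bar o$ with probability bounded away from zero. Taking $y'=y/(1+\eta)$ gives a lower bound.

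By Chebyshev's inequality, $O\succeq(1-\eta)\bar oP$ for a projector $P$ of rank $r'=N-o(N)$, with $r'<N$. The union bound used in (3) gives the upper bound

$$\binom{N-1}{r'}\Big(\frac y{1-\eta}\Big)^{r'}=\Big(\frac y{1-\eta}\Big)^Ne^{o(N)}.$$

Let $\eta\to0$. ∎

**Lemma 19 (Comparison of inputs).** *Let $A,B$ be traceless and Hermitian, and suppose every Ky Fan norm of $B$ is at most that of $A$. Then for $q\ge1$,*

$$\|\operatorname{Tr}(Bh^\dagger Oh)\|_q\le4\|\operatorname{Tr}(Ah^\dagger Oh)\|_q.$$

*Proof.* Let $a_j$ and $a_j'$ be the sums of the $j$ largest eigenvalues of $A$ and $-A$. Both sequences are concave and vanish at $0$ and $N$. So $a_i\le2a_j$ and $a_i'\le2a_j'$ for $i\le j\le N/2$. Since $\|A\|_{(j)}=a_i+a'_{j-i}$ for some $i\le j$, we get $\|A\|_{(j)}\le2(a_j+a_j')$ for $j\le N/2$.

As $B$ is traceless, the sum of its $j$ largest eigenvalues is at most $\|B\|_{(\min(j,N-j))}$. The sequence $a_j+a_j'$ is symmetric under $j\mapsto N-j$. Hence $B$ is majorized by $2(A^\downarrow+(-A)^\downarrow)$, where the arrow denotes the diagonal matrix of eigenvalues in decreasing order. Thus $B$ is a convex combination of unitary conjugates of that matrix. The triangle inequality and Haar invariance finish the proof. ∎

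**Lemma 20 (Decay of overlaps).** *There are absolute $c_0,c>0$ such that, for a unit vector $\psi$ and $\frac12\le\sqrt\kappa|\theta|\le2$,*

$$\mathbb P\big[|\langle\psi|V(\theta)|\psi\rangle|^2>1-c_0\big]\le4e^{-cN}.$$

*Proof.* Take $\theta_j\in[-\pi,\pi]$. Let $\psi_j$ be the state after $j$ gates, and put $u_j=1-\kappa+\kappa e^{i\theta_j}$. Then

$$\langle\psi|\psi_j\rangle=u_j\langle\psi|\psi_{j-1}\rangle+(e^{i\theta_j}-1)\langle\psi|\Pi_j-\kappa|\psi_{j-1}\rangle.$$

Iterating gives

$$\langle\psi|\psi_p\rangle=\prod_ju_j+\sum_jv_j\langle\psi|\Pi_j-\kappa|\psi_{j-1}\rangle,$$

with deterministic coefficients satisfying $|v_j|\le\min(|\theta_j|,2)$. The product has squared modulus at most $e^{-2\kappa|\theta|^2/\pi^2}\le e^{-1/(2\pi^2)}$.

Given the earlier gates, the real part of the $j$th summand is $\operatorname{Tr}((\Pi_j-\kappa)B)$ for a Hermitian $B$ with $\|B\|_*\le|v_j|$. By convexity and Lemma 17(a), its conditional moment generating function is at most $\exp(t^2\theta_j^2k/N^2)$ for $|t|\le N/4$. The real part of the sum therefore has moment generating function at most $e^{4t^2/N}$ in this range, and so does the imaginary part.

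By the Chernoff bound, the sum exceeds $\eta\le1$ in modulus with probability at most $4e^{-c\eta^2N}$. Choose $\eta$ to be a small absolute constant. ∎
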